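# SYMMETRIZED CONTROL VARIATES FOR THE INDEPENDENT METROPOLIS-HASTINGS ALGORITHM AND OTHER MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Atchadé and Perron (2005) computed the asymptotic variance reduction given by a linear control variate built from the i.i.d. inputs of a Markov chain. We find the largest reduction obtainable from any control variate, linear or not, whose mean is zero by virtue of the same known moments. It is attained by conditioning their estimator on the initial state and the unordered inputs. The result holds for stationary ergodic chains with a martingale approximation, including all reversible ones with finite asymptotic variance, and it extends to suitable other initial laws. For the Independent Metropolis-Hastings algorithm we give this conditional expectation in closed form. From every starting point of positive weight it has the asymptotic variance of importance sampling, even when the usual average has infinite variance. In particular, the lower bound of Atchadé and Perron for Rao-Blackwellization is attained.

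*Key words and phrases:* Control variates, importance sampling, martingale approximation, Metropolis-Hastings algorithm, Rao-Blackwellization, symmetry.

## 1. Introduction

Let $(X_k)$ be a Markov chain with invariant distribution $\Pi$, generated by

$$X_k=F(X_{k-1},U_k,Y_k),\tag{1.1}$$

where the $U_k$ are uniform on $(0,1)$, the $Y_k$ have distribution $Q$, and $X_0,U_1,Y_1,U_2,\dots$ are independent. The leading example is the Independent Metropolis-Hastings (IMH) algorithm. There $w=d\Pi/dQ$ is known up to a constant, and $\alpha(x,y)=1\wedge w(y)/w(x)$. The chain moves to $Y_k$ if $U_k\le\alpha(X_{k-1},Y_k)$ and stays put otherwise.

Suppose that we want $\Pi(f)$ and know a function $h$ with $Q(h)=0$ and $Q(h^2)=1$. Atchadé and Perron (2005) studied the estimator $\hat\mu_\beta=n^{-1}\sum_{k=1}^n\{f(X_k)-\beta h(Y_k)\}$. They assumed that the series solving the Poisson equation converges in $L^2(\Pi)$. Their main theorem is

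$$n\{\mathrm{Var}(\hat\mu_0)-\mathrm{Var}(\hat\mu_\beta)\}\to\beta_0^2-(\beta-\beta_0)^2,\tag{1.2}$$

where $\beta_0=Q(gh)$ for a function $g$ determined by $f$ and the chain. For the IMH algorithm, $g=w(f-\Pi(f))$. For that algorithm they also showed that conditioning $\hat\mu_0$ on the order statistics of the proposals cannot bring its asymptotic variance below $Q(g^2)$. They did not show that this bound is reached, and they considered the conditional expectation too costly to evaluate.

We study $\tilde\mu_\beta$, the conditional expectation of $\hat\mu_\beta$ given $X_0$ and the unordered sample $Y_1,\dots,Y_n$. Let $\sigma^2$ be the asymptotic variance of $\hat\mu_0$. Our main result, Theorem 2.1, needs only a martingale approximation for the stationary ergodic chain. It replaces (1.2) by

$$n\{\mathrm{Var}(\hat\mu_0)-\mathrm{Var}(\tilde\mu_\beta)\}\to\{\sigma^2-Q(g^2)\}+\beta_0^2-(\beta-\beta_0)^2.\tag{1.3}$$

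It also shows that the value at $\beta=\beta_0$ cannot be exceeded by any control variate that stays centered whenever the input distribution gives $h$ mean zero. For the IMH algorithm the new term is positive unless $Q=\Pi$ or $f$ is constant. The ratio of the old optimal variance to the new one can be arbitrarily large.

For the IMH algorithm we can go further. For every $f\in L^1(\Pi)$ and every starting point of positive weight, $n\mathrm{Var}(\tilde\mu_\beta)$ tends to $Q((g-\beta h)^2)$, finite or not (Theorem 2.2). The estimator is an average over $n!$ orderings, but it can be evaluated exactly in $O(n^2)$ arithmetic operations (Theorem 3.1).

Several partial Rao-Blackwellizations are known. Casella and Robert (1996) integrate out the uniforms, and Douc and Robert (2011) smooth the holding times. Conditioning on order statistics goes back to Perron (1999). Jacob, Robert and Smith (2011) describe the average over all permutations as ideal but too large. They use a few permutations within blocks, and observe numerically a variance close to that of importance sampling. Liu, Dellaportas and Titsias (2024) combine a proposal control variate with a correction based on the Poisson equation and, for bounded weights, bound the variance in terms of a Kullback-Leibler divergence. That importance sampling is asymptotically at least as precise as the plain IMH average is due to Tan (2006) and Deligiannidis and Lee (2018).

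Two other lines of work are close to ours. Schick and Wefelmeyer (2004) estimate stationary expectations of linear processes efficiently by U-statistics of growing order in the innovations. A central limit theorem for such U-statistics in the driving noise of a Markov chain appears in the recent preprint arXiv:2612.43484. In our problem the order of the kernel equals the sample size, so the usual bound on the higher Hoeffding projections gives nothing. We use a summation by parts instead (Lemma 4.1). Our closed form starts from a description of the IMH state as the winner of a race. This is due to Shin, Pang and Jun (2026) for a chain started from $Q$, and is related to the transition probabilities of Smith and Tierney (1996).

Section 2 contains the variance results and two examples. Section 3 deals with computation, and Section 4 contains the proofs.

## 2. Variance Reduction with a Symmetrized Control Variate

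### 2.1. Control variates for Markov chains

All spaces are standard Borel. Let $K$ be the transition operator of (1.1), let $Q_n$ be the empirical distribution of $Y_1,\dots,Y_n$, and put $Z_n=(X_0,Q_n)$. We write $\|\cdot\|$ for the relevant $L^2$ norm and $\bar f=f-\Pi(f)$. We allow a vector $h=(h_1,\dots,h_p)^\top$, with $Q(h)=0$ and $Q(hh^\top)=I$. For $\beta\in\mathbb R^p$ define

$$\hat\mu_\beta=\frac1n\sum_{k=1}^nf(X_k)-\beta^\top Q_n(h),\qquad \tilde\mu_\beta=\mathbb E(\hat\mu_\beta\mid Z_n)=\tilde\mu_0-\beta^\top Q_n(h).$$

Thus $\tilde\mu_0$ is obtained by integrating $\hat\mu_0$ over the uniforms and averaging over all orderings of the $Y_k$. This operation does not involve $Q$.

**Definition.** Let $C$ be an integrable function of $X_0$, of $(U_k,Y_k)_{k\le n}$, and possibly of an independent randomization. We call $C$ a *valid control variate* if it has mean zero whenever $Q$ is replaced by a distribution $Q'$ with $dQ'/dQ$ bounded and $Q'(h)=0$. The function $C$ and the laws of its other arguments are held fixed.

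In words, $C$ is centered because $Q(h)=0$, and no other integral needs to be known. Treating $Q$ as unknown in this way follows Kong, McCullagh, Meng, Nicolae and Tan (2003). We start with a fixed sample size, where the arguments are the classical ones of Hájek and of Cramér and Rao.

**Proposition 2.1.** *For any initial distribution, assume that $\hat\mu_0$ is integrable and $\tilde\mu_0$ is square integrable. Put*

$$g_n(y)=n\{\mathbb E(\tilde\mu_0\mid Y_1=y)-\mathbb E\tilde\mu_0\},\qquad r_n=n\mathrm{Var}(\tilde\mu_0-Q_n(g_n)).$$

(i) *The control variate $\hat\mu_0-\tilde\mu_\beta$ is valid. The risk of $\tilde\mu_\beta$ is at most that of $\hat\mu_\beta$ for every convex loss, and*

$$n\mathrm{Var}(\tilde\mu_\beta)=\|g_n-\beta^\top h\|^2+r_n.\tag{2.1}$$

(ii) *Every valid $C$ satisfies $n\mathrm{Var}(\hat\mu_0-C)\ge\|g_n\|^2-|Q(g_nh)|^2$.*

The gap between the two parts is $r_n$, and our main task is to show that it vanishes. Let $S_n=\sum_{k=1}^n\bar f(X_k)$. We assume that there is a function $D(x,u,y)$, square integrable for $\Pi(dx)\,du\,Q(dy)$ and with $\iint D(x,u,y)\,du\,Q(dy)=0$, such that

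$$\Big\|S_n-\sum_{k=1}^nD(X_{k-1},U_k,Y_k)\Big\|=o(\sqrt n)\quad\text{when }X_0\sim\Pi.\tag{2.2}$$

We then set

$$\sigma^2=\|D\|^2,\qquad g(y)=\iint D(x,u,y)\,\Pi(dx)\,du,\qquad\beta_0=Q(gh).$$

The chain is called ergodic if the only solutions of $K\varphi=\varphi$ in $L^2(\Pi)$ are the constants.

**Theorem 2.1.** *Assume that the chain is ergodic and that $f\in L^2(\Pi)$ satisfies (2.2). Let the initial distribution $\nu$ be $\Pi$, or any distribution such that*

$$\|\nu K^k-\Pi\|_{TV}\to0\quad\text{and}\quad\limsup_n\, n\mathbb E(\hat\mu_0-\Pi(f))^2\le\sigma^2.\tag{2.3}$$

(i) *We have*

$$n\,\mathbb E\{\tilde\mu_0-\Pi(f)-Q_n(g)\}^2\to0.\tag{2.4}$$

(ii) *We have $n\mathrm{Var}(\hat\mu_0)\to\sigma^2$ and*

$$n\mathrm{Var}(\tilde\mu_\beta)\to Q(g^2)-|\beta_0|^2+|\beta-\beta_0|^2.\tag{2.5}$$

*Every sequence $(C_n)$ of valid control variates satisfies*

$$\liminf_n\, n\mathrm{Var}(\hat\mu_0-C_n)\ge Q(g^2)-|\beta_0|^2.\tag{2.6}$$

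(iii) *Suppose that $\nu=\Pi$ and that $I-K$ has an inverse of norm at most $\kappa$, with $\kappa\ge1$, on the centered functions of $L^2(\Pi)$. Then, for every $n$,*

$$\|\tilde\mu_0-\Pi(f)-Q_n(g)\|\le9\kappa^3\|\bar f\|/n,$$

*and the error in (2.5) is $O(1/n)$.*

**Remark 2.1.**

(i) Atchadé and Perron assume that $G=\sum_{k\ge0}K^k\bar f$ converges in $L^2(\Pi)$. Then (2.2) holds with $D=G(F(x,u,y))-KG(x)$. In that case $g=TG$, where $T\varphi(y)=\iint\varphi(F(x,u,y))\,\Pi(dx)\,du$. So our $\beta_0$ is theirs, and part (ii) gives (1.3).

(ii) Condition (2.2) does not require a solution of the Poisson equation in $L^2(\Pi)$. For an ergodic chain and $f\in L^2(\Pi)$ it holds in each of the following cases:

- the chain is reversible and $\lim\mathrm{Var}(S_n)/n<\infty$ under $\Pi$ (Kipnis and Varadhan (1986));
- $\sum_n n^{-3/2}\|\sum_{k<n}K^k\bar f\|<\infty$ (Maxwell and Woodroofe (2000)).

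In both results the martingale increments are functions of $(X_{k-1},X_k)$, and so have the required form. For ergodic Metropolis-Hastings chains, (2.2) is therefore equivalent to finiteness of the asymptotic variance. Part (iii) covers geometrically ergodic reversible chains (Roberts and Rosenthal (1997)).

(iii) Some condition on $\nu$ is needed, both here and in (1.2). If an IMH chain has rejection probability bounded below and $\nu(f^2)=\infty$, then $\mathbb E\hat\mu_0^2=\infty$ for every $n$.

(iv) Integrating out the uniforms, or averaging over reorderings chosen independently of the data, changes $\hat\mu_0$ by a valid control variate. This covers Casella and Robert (1996), the symmetrizations of Atchadé and Perron (2005), and Jacob, Robert and Smith (2011). The correction $n^{-1}\sum_k\alpha(X_{k-1},Y_k)\{\varphi(Y_k)-\varphi(X_{k-1})\}$ of Liu, Dellaportas and Titsias (2024) is also valid once the boundary term $\{\varphi(X_n)-\varphi(X_0)\}/n$ is subtracted, because its $k$th term is then centered in $U_k$. All these corrections have conditional mean zero given $Z_n$. Hence, for every $n$, adding them to $\hat\mu_\beta$ gives a variance at least that of $\tilde\mu_\beta$. Methods that need further integrals, such as exact values of $K\varphi$, are outside the scope of (2.6).

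### 2.2. Application to the Independent Metropolis-Hastings sampler

For the IMH algorithm we take $w$ and $f$ finite everywhere and write $g=w\bar f$. Then $Q(g^2)$ is the asymptotic variance of self-normalized importance sampling. The asymptotic variance of the chain is finite if and only if $\Pi(f^2)+Q(g^2)<\infty$ (Deligiannidis and Lee (2018, Theorem 2)).

**Corollary 2.1.** *Assume that $\Pi(f^2)+Q(g^2)<\infty$. Then Theorem 2.1 (i) and (ii) hold for the IMH algorithm, with $g=w\bar f$, when $X_0\sim\Pi$ and when $X_0=x$ with $w(x)>0$. Moreover, $\sigma^2>Q(g^2)$ unless $Q=\Pi$ or $f$ is $\Pi$-almost surely constant.*

For the symmetrized estimator itself, the chain need not have finite variance.

**Theorem 2.2.** *Let $f\in L^1(\Pi)$ and start the IMH algorithm at any $x$ with $w(x)>0$.*

(i) *If $Q(g^2)<\infty$, then $\tilde\mu_0$ has finite variance for every $n$, and (2.4), (2.5) and (2.6) hold with $\beta_0=Q(gh)=\Pi(\bar fh)$.*

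(ii) *If $Q(g^2)=\infty$, then $n\mathrm{Var}(\tilde\mu_\beta)\to\infty$ for every $\beta$.*

Taking $\beta=0$ shows that the bound in Theorem 3.1 of Atchadé and Perron (2005) is attained. Self-normalized importance sampling with the control variate $h$ has the same limiting distribution as $\tilde\mu_\beta$, so we claim no first-order gain over it. The advantage of $\tilde\mu_\beta$ is that, for every $n$, it has exactly the mean of the Markov chain estimator and no larger convex risk.

### 2.3. Two examples

**A conditioned proposal.** Let $\Pi=Q(\cdot\mid A)$ with $Q(A)=q\in(0,1)$, and let $\mathrm{Var}_\Pi(f)=1$. Then $K\bar f=(1-q)\bar f$ on $A$, so $\sigma^2=(2-q)/q$ and $Q(g^2)=1/q$. Let $h$ be a scalar function whose correlation with $g$ under $Q$ is $\lambda$.

| Estimator | $\hat\mu_0$ | $\hat\mu_{\beta_0}$ | $\tilde\mu_{\beta_0}$ |
|---|---|---|---|
| Limit of $n\mathrm{Var}$ | $(2-q)/q$ | $(2-q-\lambda^2)/q$ | $(1-\lambda^2)/q$ |

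Here $\alpha$ takes only the values 0 and 1. The conditioning of Casella and Robert therefore has no effect, and the correction of Liu, Dellaportas and Titsias telescopes. Combined with $h$, both methods give at best the middle entry, which is at least $(1-q)/q$. The last entry tends to zero as $\lambda\to1$.

**A heavy-tailed target.** On $(1,\infty)$, let $\Pi$ and $Q$ have densities $2y^{-3}$ and $y^{-2}$, and let $f(y)=y$. From any starting point, $\mathbb Ef(X_1)^2=\infty$. Since $f>0$, the estimator $\hat\mu_\beta$ has infinite variance for all $n$ and $\beta$. However, $g(y)=2-4/y$, and Theorem 2.2 gives $n\mathrm{Var}(\tilde\mu_0)\to4/3$.

## 3. Computing the Rao-Blackwellized Estimator

### 3.1. A closed form

Consider the IMH algorithm. Put $Y_0=X_0$ and $w_i=w(Y_i)$, and assume $w_0>0$. The next lemma is the version, for a fixed starting point, of the identity of Shin, Pang and Jun (2026, Theorem 5).

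**Lemma 3.1.** *Fix $Y_0,\dots,Y_k$. Run the IMH algorithm from $Y_0$, proposing $Y_1,\dots,Y_k$ in uniformly random order. The index of the final state has the same law as the index of the smallest of $1/w_0,\ U_1/w_1,\dots,U_k/w_k$.*

For $1\le i\le n$, define

$$W_i=\int_0^1\!\!\int_0^{1/(w_0\vee w_i)}t\,w_i\prod_{1\le j\le n,\ j\ne i}\{1-t(1\wedge sw_j)\}\,ds\,dt,$$

and let

$$W_0=\int_0^1\prod_{j=1}^n\{1-t(1\wedge w_j/w_0)\}\,dt.$$

These numbers do not change when $w$ is multiplied by a constant.

**Theorem 3.1.**

(i) *The weights $W_0,\dots,W_n$ sum to one, and*

$$\tilde\mu_0=\frac{n+1}{n}\sum_{i=0}^nW_if(Y_i)-\frac{f(X_0)}n.\tag{3.1}$$

(ii) *Formula (3.1) can be evaluated exactly in $O(n^2)$ arithmetic operations.*

(iii) *Let $w_+=\sum_{j=0}^nw_j$ and $M=\max_{0\le j\le n}w_j$. Then $W_i\ge w_i/(w_++M)$ for all $i$. Hence the total variation distance between $(W_i)$ and the importance weights $(w_i/w_+)$ is at most $M/(w_++M)$.*

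The operation count has the same order as that of Casella and Robert (1996) for a single ordering. It refers to exact arithmetic, and we make no claim about numerical stability.

### 3.2. Random permutations and burn-in

A cheaper method is to sample the permutations. Jacob, Robert and Smith (2011) do this within blocks. Cardoso, Samsonov, Thin, Moulines and Olsson (2022) do it to offset the burn-in of iterated importance resampling. Theorem 2.1 shows that any diverging number of permutations of the whole sample is enough.

Fix $\theta\in[0,1)$ and let $b=\lfloor\theta n\rfloor$. Run (1.1) $L_n$ times from $X_0$, each time with fresh uniforms and an independent uniform permutation of $Y_1,\dots,Y_n$. Let $\bar\mu_0$ be the average of $f$ over steps $b+1,\dots,n$ of these runs, and let $\bar\mu_\beta=\bar\mu_0-\beta^\top Q_n(h)$.

**Corollary 3.1.** *Under the assumptions of Theorem 2.1, if $L_n\to\infty$, then (2.4) and (2.5) hold with $\bar\mu$ in place of $\tilde\mu$.*

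**Remark 3.1.**

(i) For the IMH algorithm this takes $n+1$ evaluations of the weight and $O(nL_n)$ elementary operations. For other samplers each permutation usually needs new evaluations of the target, so the corollary need not save computing time.

(ii) Discarding a fixed fraction of each run does not increase the asymptotic variance. If $w\le w^*$, the IMH kernel satisfies $K(x,\cdot)\ge\Pi/w^*$. The bias of $\bar\mu_\beta$ is then at most $(\sup f-\inf f)(1-1/w^*)^b$.

(iii) In the setting of Corollary 2.1, $\hat\beta=Q_n(w(f-\bar\mu_0)h)/Q_n(w)$ is consistent for $\beta_0$. Indeed, $Q_n(gh)\to\beta_0$ and $\bar\mu_0-\Pi(f)=O_P(n^{-1/2})$, while $|Q_n(wh)|/Q_n(w)\le\max_{1\le i\le n}|h(Y_i)|=o_P(\sqrt n)$. Hence $\sqrt n(\bar\mu_{\hat\beta}-\Pi(f))$ converges in law to $N(0,Q(g^2)-|\beta_0|^2)$, with no pilot run. The bias bound in (ii) is for fixed $\beta$ only.

## 4. Proofs of the Results

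Whenever $\Pi(f)$ appears, we assume without loss of generality that it is zero.

**Proof of Proposition 2.1.** (i) The same formula defines $\tilde\mu_0$ under every $Q'$, so $\hat\mu_0-\tilde\mu_\beta$ is valid. The risk comparison is Jensen's inequality. For centered $\varphi\in L^2(Q)$, symmetry gives

$$\mathbb E\Big[\tilde\mu_0\sum_{i=1}^n\varphi(Y_i)\Big]=Q(g_n\varphi).\tag{4.1}$$

Thus $\tilde\mu_0-Q_n(g_n)$ is uncorrelated with every $Q_n(\varphi)$, and

$$n\mathrm{Var}(\tilde\mu_0-Q_n(\varphi))=\|g_n-\varphi\|^2+r_n.\tag{4.2}$$

Taking $\varphi=\beta^\top h$ gives (2.1).

(ii) Let $\varphi$ be bounded and orthogonal to $1,h_1,\dots,h_p$. For small $|\varepsilon|$, validity with $Q'=(1+\varepsilon\varphi)Q$ gives $\mathbb E[C\prod_i(1+\varepsilon\varphi(Y_i))]=0$. The coefficient of $\varepsilon$ shows that $\mathbb E[C\sum_i\varphi(Y_i)]=0$. Since $\sum_i\varphi(Y_i)$ is a function of $Z_n$, (4.1) and the Cauchy-Schwarz inequality give

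$$Q(g_n\varphi)^2=\Big(\mathbb E\Big[(\hat\mu_0-C)\sum_i\varphi(Y_i)\Big]\Big)^2\le n\mathrm{Var}(\hat\mu_0-C)\,\|\varphi\|^2.$$

Bounded functions are dense in the orthogonal complement of $1,h_1,\dots,h_p$, because this closed subspace has finite codimension. Let $\varphi$ tend to $g_n-Q(g_nh)^\top h$. ∎

We now prepare the proof of Theorem 2.1, taking $X_0\sim\Pi$. For $m\ge1$, let $\mathcal H_m$ be the space of functions $H(x,y_1,\dots,y_m)$ in $L^2(\Pi\otimes Q^m)$ that integrate to zero in each $y_j$. The operator $K$ acts on the variable $x$ and is a contraction of $\mathcal H_m$. Define

$$A_m(H)=\mathbb E\Big[\sum_{i=0}^{n-m}H(X_i,Y_{i+1},\dots,Y_{i+m})\,\Big|\,Z_n\Big],$$

with $A_m(H)=0$ if $m>n$. Define also

$$\partial H(x,y,y_1,\dots,y_m)=\int_0^1H(F(x,u,y),y_1,\dots,y_m)\,du-KH(x,y_1,\dots,y_m).$$

The second term is the mean in $y$ of the first. By Jensen's inequality and the invariance of $\Pi$, we have $\partial H\in\mathcal H_{m+1}$ and $\|\partial H\|\le\|H\|$.

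**Lemma 4.1.** *Let $H\in\mathcal H_m$.*

(a) *We have $\|A_m(H)\|^2\le\|H\|^2\sum_{j=m-1}^{n-1}\binom j{m-1}^{-1}$. For $m=1,2,3$ the sum is at most $n$, $1+\log n$ and $2$, respectively.*

(b) *We have $\|A_m((I-K)H)-A_{m+1}(\partial H)\|\le2\|H\|$.*

**Proof.** We may assume $m\le n$. A conditional expectation given $Z_n$ does not change if we permute the $Y_k$ in the integrand, or integrate out one of the $U_k$.

(a) For $B=\{j_1<\dots<j_m\}\subset\{1,\dots,n\}$, put $H_B=H(X_{j_1-1},Y_{j_1},\dots,Y_{j_m})$. Each $H_B$ has norm $\|H\|$.

These variables are orthogonal. To see this, let $B\ne B'$ and let $l$ be the largest element of their symmetric difference, say $l\in B$. Since $|B|=|B'|$, the set $B'$ has an element smaller than $l$. Hence $H_{B'}$ does not depend on $Y_l$, whereas $H_B$ integrates to zero in $Y_l$.

There are $\binom{n-i-1}{m-1}$ sets $B$ with $\min B=i+1$. Permuting $Y_{i+2},\dots,Y_n$ leaves $X_i$ unchanged, so the corresponding $H_B$ all have the same conditional expectation. Therefore

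$$A_m(H)=\mathbb E\Big[\sum_B\binom{n-\min B}{m-1}^{-1}H_B\,\Big|\,Z_n\Big].$$

Jensen's inequality and orthogonality give the bound.

(b) Let $a_i$ and $b_i$ be the conditional expectations of $H(X_i,Y_{i+1},\dots,Y_{i+m})$ and $KH(X_i,Y_{i+1},\dots,Y_{i+m})$. For $i<n-m$,

$$\mathbb E[\partial H(X_i,Y_{i+1},\dots,Y_{i+m+1})\mid Z_n]=a_{i+1}-b_i.$$

For the first term we integrated out $U_{i+1}$, and for the second we permuted $Y_{i+1},\dots,Y_{i+m+1}$. Summing over $i$ gives

$$A_m((I-K)H)-A_{m+1}(\partial H)=a_0-b_{n-m},$$

and both terms on the right have norm at most $\|H\|$. ∎

**Proof of Theorem 2.1.** Put $R_n=S_n-\sum_{i=1}^ng(Y_i)$. Then (2.4) states that $\|\mathbb E(R_n\mid Z_n)\|=o(\sqrt n)$.

(i) *Stationary start.* Let $H(x,y)=\int_0^1D(x,u,y)\,du$, which belongs to $\mathcal H_1$. By (2.2), $\mathbb E(R_n\mid Z_n)$ differs from $A_1(H-g)$ by $o(\sqrt n)$ in $L^2$.

By ergodicity, the fixed points of $K$ in $\mathcal H_1$ are functions of $y$ alone, and $H-g$ is orthogonal to them. The mean ergodic theorem then shows that $H-g$ lies in the closure of $(I-K)\mathcal H_1$. Given $\varepsilon>0$, choose $G\in\mathcal H_1$ with $\|H-g-(I-K)G\|\le\varepsilon$. Lemma 4.1 gives

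$$\|A_1(H-g)\|\le\varepsilon\sqrt n+\big(2+\sqrt{1+\log n}\big)\|G\|.$$

This proves (2.4) for $\nu=\Pi$.

*Other starts.* Let $v_n(x)=\mathbb E(S_n^2\mid X_0=x)/n$. We first check that

$$v_n\to\sigma^2\quad\text{in }L^1(\Pi).\tag{4.3}$$

If $M_n$ is the martingale in (2.2), then $\mathbb E|S_n^2-M_n^2|=o(n)$ under $\Pi$. Also $\mathbb E(M_n^2\mid X_0)=\sum_{k<n}K^kd(X_0)$, where $d(x)=\iint D^2\,du\,dQ$. The mean ergodic theorem in $L^1$ now gives (4.3).

Assume (2.3) and fix $\varepsilon>0$. Choose $b$ so large that $S_b\in L^2$ and $\sup_A|\nu K^b(A)-\Pi(A)|\le\varepsilon/2$. The Hahn decomposition of $\nu K^b-2\Pi$ provides a set $B$ such that $\nu K^b\le2\Pi$ on $B$ and $\nu K^b(B^c)\le\varepsilon$. Let $E=\{X_b\in B\}$.

By the Markov property and (4.3), $\mathbb E(S_n^2\mathbf 1_E)/n\to\sigma^2\mathbb P(E)$. Together with (2.3), this gives

$$\liminf_n\mathbb ES_n^2/n\ge\sigma^2(1-\varepsilon),\qquad\limsup_n\mathbb E(S_n^2\mathbf 1_{E^c})/n\le\sigma^2\varepsilon.\tag{4.4}$$

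The event $E$ is independent of the $Y_i$ with $i>b$. Hence

$$\limsup_n\|R_n\mathbf 1_{E^c}\|/\sqrt n\le(\sigma+\|g\|)\sqrt\varepsilon.$$

Let $\mathcal G$ be generated by $X_0$, by $(U_k,Y_k)_{k\le b}$, and by the empirical distribution of $Y_{b+1},\dots,Y_n$. Both $Z_n$ and $E$ are $\mathcal G$-measurable, so

$$\|\mathbb E(R_n\mid Z_n)\|\le\|R_b\|+\|\mathbf 1_E\,\mathbb E(R_n-R_b\mid\mathcal G)\|+\|R_n\mathbf 1_{E^c}\|.$$

By the choice of $B$, the middle term is at most $\sqrt2$ times the stationary value of $\|\mathbb E(R_{n-b}\mid Z_{n-b})\|$, which is $o(\sqrt n)$. Letting $\varepsilon\to0$ proves (2.4).

(ii) We have $\mathbb ES_n^2/n\to\sigma^2$, by (2.2) in the stationary case and by (2.3) and (4.4) otherwise. By (i), $\mathbb ES_n=\mathbb ER_n=o(\sqrt n)$. Hence $n\mathrm{Var}(\hat\mu_0)\to\sigma^2$.

Next, (2.4) and (4.2) with $\varphi=g$ show that $\|g_n-g\|\to0$ and $r_n\to0$. Proposition 2.1 then gives (2.5) and (2.6).

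(iii) The bound $\kappa$ also applies to $(I-K)^{-1}$ acting on the elements of $\mathcal H_m$ that are centered in $x$. Let $G_0=(I-K)^{-1}f$, and define $\partial G_0\in\mathcal H_1$ by the same formula as above. We have

$$S_n=\sum_{k=1}^n\{G_0(X_k)-KG_0(X_{k-1})\}+KG_0(X_0)-KG_0(X_n).$$

Since (2.2) determines $D$, it follows that $g=TG_0$. It also follows that $\|\mathbb E(S_n\mid Z_n)-A_1(\partial G_0)\|\le2\|G_0\|$. Write

$$\partial G_0=g+(I-K)G_1,\qquad\partial G_1=\psi+(I-K)G_2,$$

where $\psi(y_1,y_2)$ is the $\Pi$-mean of $\partial G_1$ in $x$. We can take $G_j\in\mathcal H_j$ with $\|G_j\|\le\kappa^{j+1}\|f\|$, and then $\|\psi\|\le\kappa^2\|f\|$.

The variable $A_2(\psi)$ is the conditional expectation of $(2/n)\sum_{i<j}\psi(Y_i,Y_j)$, so its norm is at most $\sqrt2\|\psi\|$. Applying Lemma 4.1(b) twice, and then Lemma 4.1(a) with $m=3$, we obtain

$$\|\mathbb E(R_n\mid Z_n)\|\le2\|G_0\|+2\|G_1\|+\sqrt2\|\psi\|+(2+\sqrt2)\|G_2\|\le9\kappa^3\|f\|.$$

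By (4.2), $r_n=O(1/n)$. Finally, as in Atchadé and Perron (2005), $\mathbb E(f(X_{i+l})\mid Y_i)=TK^lf(Y_i)$ for $l\ge0$. Therefore

$$g_n=\sum_{l=0}^{n-1}\Big(1-\frac ln\Big)TK^lf=g-\frac1nT(I-K)^{-2}(I-K^n)Kf.$$

As $T$ is a contraction from $L^2(\Pi)$ to $L^2(Q)$, we get $\|g_n-g\|=O(1/n)$. Formula (2.1) completes the proof. ∎

The results for the IMH algorithm rely on Section 3.1, so we prove those statements first.

**Proof of Lemma 3.1.** Consider first i.i.d. proposals. Put $\zeta_0=1/w_0$, $\zeta_j=U_j/w(Y_j)\in(0,\infty]$ and $\tau_k=\min_{0\le j\le k}\zeta_j$. Given $\zeta_j=s<\infty$, the proposal $Y_j$ has law $\Pi_s=\Pi(\cdot\mid sw\le1)$. It is accepted exactly when $\zeta_jw(X_{j-1})\le1$.

We claim that, given $\zeta_1,\dots,\zeta_k$, no proposal has been accepted if $\tau_k=\zeta_0$, and that otherwise $X_k\sim\Pi_{\tau_k}$. We argue by induction on $k$, ignoring ties, which have probability zero.

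- If $\zeta_k<\tau_{k-1}$, then $Y_k$ is accepted, because $w(X_{k-1})\le1/\tau_{k-1}$. Its law is $\Pi_{\tau_k}$.
- If $\zeta_k=\infty$, or if $\zeta_k>\tau_{k-1}=\zeta_0$, then $Y_k$ is rejected.
- Otherwise $X_{k-1}\sim\Pi_{\tau_{k-1}}$. It is replaced by an independent draw from $\Pi_{\zeta_k}$ exactly when it lies in $\{\zeta_kw\le1\}$, which is a subset of $\{\tau_{k-1}w\le1\}$. This preserves its law.

The claim shows that $X_k$ has the same law as $Y_J$, where $J$ minimizes $\zeta_j$ over $0\le j\le k$.

Now apply this to proposals drawn from the labels $1,\dots,k$, with positive probabilities $q_1,\dots,q_k$ and fixed unnormalized weights $w_1,\dots,w_k$. We may assume that these weights are not all zero. The probability of ending at a given label is a homogeneous polynomial of degree $k$ in $(q_1,\dots,q_k)$, both for the chain and for the race. The two polynomials agree on the open simplex, so they are identical. Their coefficients of $q_1\cdots q_k$ are $k!$ times the two probabilities in the lemma. ∎

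**Proof of Theorem 3.1.** (i) Present the proposals in uniformly random order and stop at a time uniform on $\{0,\dots,n\}$. The set of proposals presented equals $B$ with probability

$$\frac1{n+1}\binom n{|B|}^{-1}=\int_0^1t^{|B|}(1-t)^{n-|B|}\,dt,$$

and given $B$ their order is uniform. So we may draw $t$ uniformly, keep each proposal independently with probability $t$, and apply Lemma 3.1 to those kept.

Given $t$, proposal $j$ is kept and has $U_j/w_j\le s$ with probability $t(1\wedge sw_j)$. The corresponding density in $s$ is $tw_j\mathbf 1\{sw_j<1\}$. Hence index $i$ wins the race with probability $W_i$. It follows that

$$\sum_{i=0}^nW_if(Y_i)=\mathbb E\Big[\frac1{n+1}\sum_{k=0}^nf(X_k)\,\Big|\,Z_n\Big],$$

which is (3.1).

(ii) Sort the proposals so that $w_1\ge\dots\ge w_n$. Put $z_0=0$ and $z_r=1/(w_0\vee w_r)$ for $r\ge1$. Define the polynomials

$$N_r(u)=\prod_{j>r}(1-uw_j),\qquad P_r(u)=\sum_{i>r}w_if(Y_i)\prod_{j>r,\ j\ne i}(1-uw_j)=\sum_lc_{r,l}u^l.$$

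Start from $N_n=1$ and $P_n=0$. The recursions

$$N_{r-1}=(1-uw_r)N_r,\qquad P_{r-1}=(1-uw_r)P_r+w_rf(Y_r)N_r$$

give all the coefficients in $O(n^2)$ operations. For $z_r<s<z_{r+1}$, the integrand of $\sum_{i\ge1}W_if(Y_i)$ is $t(1-t)^rP_r(ts)$, and it vanishes for $s>z_n$. Hence

$$\sum_{i=1}^nW_if(Y_i)=\sum_{r=0}^{n-1}\sum_{l=0}^{n-r-1}c_{r,l}\,\frac{l!\,r!}{(l+r+2)!}\,\big(z_{r+1}^{l+1}-z_r^{l+1}\big).$$

The same formula with $f=1$ gives $1-W_0$.

(iii) Let $J=\int_0^{1/M}\prod_{j=0}^n(1-uw_j)\,du$. For $i\ge1$, the substitution $u=ts$ gives

$$W_i=w_i\int_0^{1/(w_0\vee w_i)}\!\int_{u(w_0\vee w_i)}^1\ \prod_{1\le j\le n,\ j\ne i}\{1-(t\wedge uw_j)\}\,dt\,du\ \ge\ w_iJ.$$

For the inequality we restricted to $u\le1/M$ and used $1-u(w_0\vee w_i)\ge(1-uw_0)(1-uw_i)$. The substitution $t=uw_0$ similarly gives $W_0\ge w_0J$. By Bernoulli's inequality, $1-uw_j\ge(1-uM)^{w_j/M}$, and so

$$J\ge\int_0^{1/M}(1-uM)^{w_+/M}\,du=\frac1{w_++M}.$$

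The two weight vectors therefore have common mass at least $w_+/(w_++M)$. ∎

**Proof of Theorem 2.2.** Put

$$s_0=1/w(x),\qquad a_s=1\wedge sw,\qquad\rho(s)=Q(a_s),\qquad g^s=g\,\mathbf 1\{sw<1\}.$$

With $\eta=Q(w\wedge w(x))\in(0,1]$, we have $\eta s\le\rho(s)\le s$ for $s\le s_0$. Let $V_n=\sum_{i=0}^nW_if(Y_i)$. Then

$$V_n=W_0f(x)+\int_0^1\!\!\int_0^{s_0}t\,\Phi_n(s,t)\,ds\,dt,\qquad\Phi_n(s,t)=\sum_{i=1}^ng^s(Y_i)\prod_{j\ne i}\{1-ta_s(Y_j)\},\tag{4.5}$$

where $j$ ranges over $1,\dots,n$. For $i\ge1$ we have $W_i\le s_0w_i$. Applying (3.1) to $|f|$ therefore shows that $\hat\mu_0$ is integrable. The same bound shows that $\tilde\mu_0\in L^2$ when $g\in L^2(Q)$.

(i) By Minkowski's inequality, $\|W_0\|\le\int_0^1(1-t\rho(s_0))^{n/2}dt=O(1/n)$. Let $\Gamma_n=\sum_{i=1}^ng(Y_i)$ and

$$\delta_n(z,t)=n^{-1/2}\big\|\mathbf 1\{z<ns_0\}\Phi_n(z/n,t)-e^{-tz}\Gamma_n\big\|.$$

Substitute $s=z/n$ in (4.5), and note that $\int_0^1\int_0^\infty te^{-tz}\,dz\,dt=1$. This gives

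$$n^{-1/2}\|nV_n-\Gamma_n\|\le O(n^{-1/2})+\int_0^1\!\!\int_0^\infty t\,\delta_n(z,t)\,dz\,dt.\tag{4.6}$$

Fix $z$ and $t$. Write $s=z/n$, $e_s=1-ta_s$ and $\gamma=Q(e_s^2)$. Separating the diagonal and off-diagonal terms, we find

$$\begin{aligned}
\mathbb E\Phi_n^2/n&=\|g^s\|^2\gamma^{n-1}+(n-1)Q(g^se_s)^2\gamma^{n-2},\\
\mathbb E(\Phi_n\Gamma_n)/n&=\|g^s\|^2Q(e_s)^{n-1}+(n-1)Q(g^s)Q(ge_s)Q(e_s)^{n-2}.
\end{aligned}$$

Each of $g^s$, $ge_s$ and $g^se_s$ differs from $g$ by at most $|g|a_s$. Since $Q(g)=0$, each has mean at most $\|g\|\,\|a_s\|$ in absolute value.

By dominated convergence, $n\rho(s)=Q(n\wedge zw)\to z$ and $n\|a_s\|^2\le zQ(wa_s)\to0$. Hence $Q(e_s)^n\to e^{-tz}$ and $\gamma^n\to e^{-2tz}$, and the off-diagonal terms tend to zero. The two displayed quantities therefore tend to $\|g\|^2e^{-2tz}$ and $\|g\|^2e^{-tz}$. Since $\mathbb E\Gamma_n^2/n=\|g\|^2$, it follows that $\delta_n(z,t)\to0$.

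For $z<ns_0$ we also have $n\|a_s\|^2\le z$ and $\gamma\le1-t\rho(s)\le e^{-\eta tz/n}$. Thus, for $n\ge4$ and all $z>0$,

$$t\,\delta_n(z,t)\le2\|g\|\,t\sqrt{1+z}\,e^{-\eta tz/4}.$$

The integral of this bound over $z$ is $O(t^{-1/2})$, which is integrable on $(0,1)$. So the right side of (4.6) tends to zero.

Since $n\tilde\mu_0=nV_n+V_n-f(x)$, this proves (2.4). As in the proof of Theorem 2.1(ii), (2.5) and (2.6) follow from (4.2) and Proposition 2.1.

(ii) Condition (4.5) on $Y_1=y$. Up to a constant that does not depend on $y$, the function $g_n(y)$ equals

$$\begin{aligned}
&-(n+1)f(x)a_{s_0}(y)\int_0^1t(1-t\rho(s_0))^{n-1}dt\\
&+\frac{n+1}n\int_0^1\!\!\int_0^{ns_0}t\Big\{g^s(y)(1-t\rho(s))^{n-1}-(n-1)t\,a_s(y)Q(g^s)(1-t\rho(s))^{n-2}\Big\}dz\,dt,
\end{aligned}$$

where again $s=z/n$. The first line is $O(1/n)$. In the second line, $(n-1)a_s(y)\le zw(y)$ and $Q(g^s)\to0$, so the integrand tends to $tg(y)e^{-tz}$. For $n\ge4$ it is dominated by the integrable function

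$$t\{|g(y)|+tz\,w(y)Q(|g|)\}e^{-\eta tz/2}.$$

Therefore $g_n(y)-g_n(y')\to g(y)-g(y')$ for all $y,y'$. Apply Fatou's lemma to the identity $\mathrm{Var}_Q(\varphi)=\frac12\iint\{\varphi(y)-\varphi(y')\}^2Q(dy)Q(dy')$, with $\varphi=g_n-\beta^\top h$. This shows that $\|g_n-\beta^\top h\|\to\infty$. For each $n$, either $\mathrm{Var}(\tilde\mu_\beta)=\infty$ or (2.1) applies, and the result follows. ∎

**Proof of Corollary 2.1.** In the first part of the proof of Lemma 3.1, $\tau_k\to0$ almost surely, and $\Pi_s\to\Pi$ in total variation as $s\to0$. So the law of $X_k$ converges to $\Pi$ in total variation from every $x$ with $w(x)>0$, and the chain is ergodic. It is reversible and has finite asymptotic variance, so (2.2) holds by the theorem of Kipnis and Varadhan.

Start the chain at $x$ and let $N$ be the time of the first acceptance. Then $N$ is geometric and independent of $X_N$. The law $\nu'$ of $X_N$ has a bounded density with respect to $\Pi$, because $\alpha(x,y)\le w(y)/w(x)$. Let $u_m$ be the second moment of $\sum_{k=0}^mf(X_k)$ for a chain started from $\nu'$. By (4.3), $u_m/m\to\sigma^2$. Under the start at $x$,

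$$\|S_n\|\le|f(x)|\,\|N\|+\max_{m\le n}\sqrt{u_m}.$$

Thus (2.3) holds and Theorem 2.1 applies. Relation (2.4) determines the centered function $g$ uniquely, so Theorem 2.2 identifies it as $wf$.

For the last assertion, let $\varrho(x)=\int\alpha(x,y)Q(dy)$, so that $\varrho\le1\wedge(1/w)$. Proposition 2 of Deligiannidis and Lee (2018) gives $\sigma^2\ge2\Pi(f^2/\varrho)-\Pi(f^2)$. Hence

$$\sigma^2-Q(g^2)\ge\Pi\big(f^2\{(1/\varrho-1)+(1/\varrho-w)\}\big).$$

Both terms in braces are nonnegative. They vanish together at $x$ only if $w(x)=1$ and $Q(1\wedge w)=1$, which forces $Q=\Pi$. ∎

**Proof of Corollary 3.1.** Let $\xi=(S_n-S_b)/(n-b)$. Given $Z_n$, the averages of the $L_n$ runs are independent, and each has the conditional law of $\xi$. Hence

$$\mathbb E\{\bar\mu_0-\mathbb E(\xi\mid Z_n)\}^2\le\mathbb E\xi^2/L_n=o(1/n).$$

By symmetry,

$$\mathbb E(\xi\mid Z_n)-Q_n(g)=\frac{\mathbb E(R_n\mid Z_n)-\mathbb E(R_b\mid Z_n)}{n-b}.$$

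If $\theta=0$, then $R_b=0$. Otherwise $b\to\infty$, and $Z_n$ is a function of $(Z_b,Y_{b+1},\dots,Y_n)$. The conditional expectation of $R_b$ given the latter is $\mathbb E(R_b\mid Z_b)$, so

$$\|\mathbb E(R_b\mid Z_n)\|\le\|\mathbb E(R_b\mid Z_b)\|=o(\sqrt n).$$

This proves (2.4) for $\bar\mu_0$. Consequently $\bar\mu_\beta$ differs from $Q_n(g-\beta^\top h)$ by $o(n^{-1/2})$ in $L^2$, which gives (2.5). ∎
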